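# JOINTLY PRIVATE INDEPENDENT SETS: A SQUARE-ROOT GAIN OVER THE BILLBOARD MODEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An edge-private algorithm cannot publish a nontrivial independent set, but it can let each vertex learn its own membership in one. Previous work does this in the billboard model, where every vertex decodes a common private announcement using its adjacency list. We ask whether larger sets become possible when there is no announcement and the membership bits need only be jointly differentially private. We determine the optimal approximation ratio in both models, up to absolute constants, for every $\varepsilon>0$ and every maximum degree $\Delta$. It is $\Theta\big(\sqrt{1+\varepsilon^{-1}\log(1+\varepsilon\Delta^2)}\big)$ under joint privacy and $\Theta\big(1+\varepsilon^{-1}\log(1+\varepsilon\Delta)\big)$ with a billboard. For fixed $\varepsilon$ and arbitrary $n$-vertex graphs, these ratios are $\Theta(\sqrt{\log n})$ and $\Theta(\log n)$. This gap persists if the billboard algorithm may select adjacent vertices at a unit cost per edge. Our upper bounds use a trusted curator and exponential time. The jointly private algorithm extends to the maximum induced subgraph problem for every nontrivial hereditary property, and for fixed $\varepsilon$ it is optimal for each such property up to a factor $O(\log\log n)$.

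## 1 INTRODUCTION

Edge differential privacy (DP) requires that an observer learn little about any one edge of the input graph (Dwork et al., 2006). This requirement conflicts with the *maximum independent set* problem, because publishing two vertices of an independent set certifies that they are not adjacent. By an argument of Gupta et al. (2010), a pure edge-DP algorithm whose published set is always independent never selects two vertices.

Anonymous (2026) studies two ways around this obstruction. The first tolerates *defects*, which are edges inside the selected set. The second uses the *billboard model* (Hsu et al., 2016): the curator makes a private announcement, and each vertex combines it with its own adjacency list to reach a decision that it keeps secret. That work observes that Boppana's random-priority rule is a billboard algorithm with no privacy loss and approximation ratio $O(1+\Delta)$. Its motivating example is a collection of agents with conflicting jobs, each of whom needs to know only whether to run its own job.

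The example calls for secret decisions, but it does not call for an announcement. The curator could send each agent one bit. An edge $uv$ is then protected if the bits sent to everyone other than $u$ and $v$, taken together, reveal little about it. This is *joint differential privacy* (Kearns et al., 2014), applied to a record shared by two users. How large an independent set can be selected under this requirement, and does a billboard lose anything?

### 1.1 Our contributions

Our answers are expressed through two functions,
$$R_J(\varepsilon,d)=\sqrt{1+\frac{\log(1+\varepsilon d^2)}{\varepsilon}},\qquad R_B(\varepsilon,d)=1+\frac{\log(1+\varepsilon d)}{\varepsilon}.$$

**Jointly private sampling without defects.** We give a jointly private algorithm that always selects an independent set (Section 3). On a graph with independence number $\alpha$, its approximation ratio is $O\big(\sqrt{1+\varepsilon^{-1}\log(en/\alpha)}\big)$. Mixing it with Boppana's rule gives ratio $O(R_J(\varepsilon,\bar d))$, where $\bar d$ is the average degree. The algorithm needs no public bound on $\alpha$ or $\bar d$.

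It does need a trusted curator and exponential time, so our results measure the cost of privacy alone. Polynomial-time algorithms face a $\tilde\Omega(\Delta)$ barrier even without privacy, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Chan, 2013).

**Matching lower bounds.** Every jointly private algorithm has ratio $\Omega(R_J(\varepsilon,\Delta))$ on graphs of maximum degree at most $\Delta$, whereas the optimal billboard ratio is $\Theta(R_B(\varepsilon,\Delta))$ (Sections 2.3 and 4). Joint privacy therefore improves the ratio from $\Theta(\varepsilon^{-1}\log\Delta)$ to its square root whenever $\Delta^{-1/4}\le\varepsilon\le\log\Delta$. In this range, both lower bounds survive if defects are allowed and subtracted from the output size. The two relaxations of Anonymous (2026), even when combined and given a trusted curator, thus fall short of joint privacy.

The formulas also show when Boppana's rule is optimal up to constants. As $\Delta$ grows, this happens exactly for $\varepsilon=O(1/\Delta)$ in the billboard model, and exactly for $\varepsilon=O(1/\Delta^2)$ under joint privacy.

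**Hereditary properties.** The same algorithm finds large induced subgraphs with any nontrivial hereditary property (Section 5). Its ratio is optimal up to a constant for cliques and for induced forests, planar graphs and $k$-colourable graphs, among others. For fixed $\varepsilon$, it is within $O(\log\log n)$ of optimal for every such property.

### 1.2 Related work

**Private independent sets.** Besides the billboard observation above, Anonymous (2026) gives a locally private algorithm with ratio $O(1+\bar d+\varepsilon^{-1}\log n)$ that allows defects, and proves an $\Omega_\varepsilon(n/r^2)$ defect lower bound for published sets of ratio $r$. That lower bound does not apply to secret decisions.

Kamath et al. (2026) publish a vertex subset chosen by the exponential mechanism, from which a decoder extracts a solution. On graphs of bounded degeneracy they recover a $1-O(1/\varepsilon)$ fraction of the optimum for independent set and other hereditary properties. For large $\varepsilon$ this is sharper than our constants. However, their decoder reads the whole graph, and its decisions are not required to be private. Our billboard upper bound uses their subset idea with Boppana's rule as the decoder.

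Dufoulon et al. (2026) compute a maximal independent set with a cryptographic protocol that reveals to each vertex only what its own input and output imply. Joint privacy is complementary, since it limits what the outputs imply.

**Joint privacy and billboards.** Every private billboard algorithm is jointly private (Hsu et al., 2016). Aliakbarpour et al. (2024) separate the two models for estimation and classification tasks introduced for that purpose. We are not aware of an earlier separation for graph optimization under edge privacy. Dinitz et al. (2025) characterize always-valid local decoders for matchings, and we borrow their transfer of probability-zero events between inputs.

**Techniques.** Our sampler is a Gibbs distribution in the spirit of the exponential mechanism (McSherry and Talwar, 2007), with an edit-distance score as in inverse-sensitivity mechanisms (Asi and Duchi, 2020). Bounding its expected size by counting extensions is standard for the hard-core model (see Davies et al., 2018). Our joint lower bound combines a packing argument (Hardt and Talwar, 2010) with the observation that a single vertex cannot tell a clique from a bipartite graph (Boppana et al., 2018, Theorem 4). The billboard bound with defects uses a second-moment computation for spread measures, similar to that of Mossel et al. (2022).

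## 2 PRELIMINARIES

### 2.1 Notation

Graphs are simple and undirected, and the input $G$ has a public vertex set $V$ of size $n$. We write $\alpha(G)$ for its independence number, $\bar d$ for its average degree, and $a_v$ for the adjacency list of $v$. The integer $\Delta\in[1,n-1]$ is an upper bound on the maximum degree. The degree of $v$ in a graph $H$ is $d_H(v)$. Logarithms are natural unless a base is shown, $x_+=\max\{x,0\}$, and $I+v=I\cup\{v\}$.

For $I\subseteq V$, let $e(I)$ count the edges of $G[I]$, and define the *net size* $\operatorname{net}(I)=|I|-e(I)$. A mechanism with output $I$ has *net ratio* $r$ on a class of graphs if $\mathbb E[\operatorname{net}(I)]\ge\alpha(G)/r$ for every $G$ in the class. It is *valid* if $I$ is independent with probability one on every input. For valid mechanisms, the net ratio is the usual approximation ratio in expectation.

### 2.2 Differential privacy

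Two graphs on $V$ are *$uv$-neighbours* if they differ only in the pair $uv$. Privacy is always required on all graphs.

**Definition 2.1 (Joint edge privacy, adapted from Kearns et al., 2014).** A mechanism $M$ with $M(G)\subseteq V$ is *$\varepsilon$-edge-JDP* if, for all $uv$-neighbours $G,G'$ and all $J\subseteq V\setminus\{u,v\}$,
$$\Pr[M(G)\setminus\{u,v\}=J]\le e^\varepsilon\Pr[M(G')\setminus\{u,v\}=J].$$

**Definition 2.2 (Marginal edge privacy, adapted from Kannan et al., 2018).** A mechanism $M$ is *marginally $(\varepsilon,\delta)$-private* if $\Pr[x\in M(G)]\le e^\varepsilon\Pr[x\in M(G')]+\delta$ for all $uv$-neighbours $G,G'$ and all $x\notin\{u,v\}$.

**Definition 2.3 (Billboard mechanism, adapted from Hsu et al., 2016).** An *$\varepsilon$-billboard mechanism* publishes a random value $B=B(G)$ satisfying $\Pr[B(G)\in F]\le e^\varepsilon\Pr[B(G')\in F]$ for all neighbours $G,G'$ and all events $F$. Given $B$, each vertex $v$ independently joins the output with probability $f_v(a_v,B)$, for fixed measurable functions $f_v$.

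An $\varepsilon$-billboard mechanism is $\varepsilon$-edge-JDP by post-processing, and an $\varepsilon$-edge-JDP mechanism is marginally $(\varepsilon,0)$-private. Definition 2.3 includes mechanisms that publish the set itself. It also includes the $\varepsilon$-edge-LDP billboard protocols of Anonymous (2026), with parameter $2\varepsilon$, since an edge appears in two adjacency lists.

### 2.3 Boppana's algorithm

Boppana's rule draws a uniformly random ordering of $V$ and selects the vertices that come before all of their neighbours (Boppana et al., 2018). It is a valid $0$-billboard mechanism with expected size $\sum_v(d_G(v)+1)^{-1}\ge n/(\bar d+1)$.

We will use two bounds on net size. If $\alpha(G[X])\le a$ with $a\ge1$, then
$$\operatorname{net}(X)\le a\qquad\text{and}\qquad \operatorname{net}(X)\le\frac32|X|-\frac{|X|^2}{2a}.\tag{2.1}$$
The first follows by deleting one endpoint of each edge. The second follows by applying Boppana's bound to $G[X]$, which gives $a\ge|X|^2/(|X|+2e(X))$.

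A trusted curator can improve the rule by first announcing a large sparse subset.

**Proposition 2.4 (Boppana on a private subset).** *For all $\varepsilon>0$ and $\Delta$, there is a valid $\varepsilon$-billboard mechanism with ratio $O(R_B(\varepsilon,\Delta))$ on graphs of maximum degree at most $\Delta$.*

The proof is in Appendix A.2.

## 3 JOINTLY PRIVATE RANDOMIZED SAMPLING

Announcing a subset of size $\alpha$ means choosing privately among roughly $n^\alpha$ candidates. The chosen subset can then have average degree about $\varepsilon^{-1}\log n$. Algorithm 1 never samples this subset. It samples the final independent set $I$ directly, weighting it by the best large sparse subgraph that contains it. At ratio $c$ there are only about $n^{\alpha/c}$ relevant candidates, while a subgraph of average degree $c$ is acceptable. Balancing $(\alpha/c)\log n$ against $\varepsilon\alpha c$ suggests $c\approx\sqrt{\varepsilon^{-1}\log n}$.

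For $1\le s\le n$, let
$$c_s=\sqrt{1+\varepsilon^{-1}\log(en/s)}.$$
For a graph $H$ on $s\ge1$ vertices of $V$, define its *score* and its *vertex factors* by
$$\Phi(H)=s\,c_s-|E(H)|,\qquad h_H(v)=\frac1{3c_s}\left(1-\frac{d_H(v)}{8c_s}\right)_+ .$$
If $I\subseteq V(H)$ is independent in $H$, put
$$W(I;H)=e^{\varepsilon\Phi(H)/4}\prod_{v\in I}h_H(v),\tag{3.1}$$
and otherwise put $W(I;H)=0$.

The *witnesses* of $G$ are the members of $\mathcal C(G)=\{G[S]:\emptyset\ne S\subseteq V\}$. Write $\alpha=\alpha(G)$. The privacy and size analyses use only two properties of this family.

- **(W1)** If $G,G'$ are $uv$-neighbours, each $H\in\mathcal C(G)$ has a *partner* $H'\in\mathcal C(G')$ on the same vertices that differs from $H$ at most in the pair $uv$.
- **(W2)** $\mathcal C(G)$ contains an edgeless graph on $\alpha$ vertices.

> **Algorithm 1: Sampling by the best witness**
>
> **Input:** The graph $G$, held by the curator; public $\varepsilon>0$
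> **Output:** One secret membership bit for each user
>
> 1. For every $I\subseteq V$, compute $w_G(I)=\max_{H\in\mathcal C(G)}W(I;H)$.
> 2. Sample $I$ with probability $w_G(I)/Z_G$, where $Z_G=\sum_{I'\subseteq V}w_G(I')$.
> 3. Send each user $v$ the bit $\mathbf 1\{v\in I\}$ and nothing else.

**Proposition 3.1 (Privacy and validity).** *Algorithm 1 is valid and $\varepsilon$-edge-JDP.*

*Proof.* We have $Z_G\ge w_G(\emptyset)>0$. A set of positive weight is independent in an induced subgraph of $G$, and hence in $G$.

Since $c_s^2\ge1/\varepsilon$, every vertex factor is at most $\sqrt\varepsilon/3$, and changing a degree by one changes the factor by at most $1/(24c_s^2)\le\varepsilon/24$. Fix $uv$-neighbours $G,G'$ and a set $J\subseteq V\setminus\{u,v\}$. Write $w=w_G$ and $w'=w_{G'}$. We claim that
$$\begin{aligned}
w(J)&\le e^{\varepsilon/4}\,w'(J),\\
w(J+x)&\le e^{\varepsilon/4}\Big(w'(J+x)+\frac{\varepsilon}{24}\,w'(J)\Big)\qquad\text{for }x\in\{u,v\},\\
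w(J+u+v)&\le e^{\varepsilon/4}\,\frac\varepsilon9\,w'(J).
\end{aligned}$$

In each line, assume that the left side is positive, let $H$ attain it, and let $H'$ be the partner of $H$. Their scores differ by at most one, and they agree on every pair that meets $J$. Thus $W(J;H)\le e^{\varepsilon/4}W(J;H')$, which gives the first line.

For the second line, $J+x$ contains only one of $u$ and $v$, so it is independent in $H'$ as well. Therefore
$$W(J+x;H)=W(J;H)\,h_H(x)\le e^{\varepsilon/4}W(J;H')\Big(h_{H'}(x)+\frac\varepsilon{24}\Big)=e^{\varepsilon/4}\Big(W(J+x;H')+\frac\varepsilon{24}W(J;H')\Big).$$
For the third line, $W(J+u+v;H)=W(J;H)h_H(u)h_H(v)\le(\varepsilon/9)W(J;H)$.

Let $T_G(J)=w(J)+w(J+u)+w(J+v)+w(J+u+v)$. Adding the four inequalities gives
$$T_G(J)\le e^{\varepsilon/4}\Big(1+\frac\varepsilon{12}+\frac\varepsilon9\Big)T_{G'}(J)\le e^{\varepsilon/2}\,T_{G'}(J).$$
Exchanging the two graphs and summing over $J$ gives $Z_{G'}\le e^{\varepsilon/2}Z_G$. Since $\Pr[I\setminus\{u,v\}=J]=T_G(J)/Z_G$, the proposition follows. □

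**Theorem 3.2 (Selected size).** *On every graph and for every $\varepsilon>0$, the output of Algorithm 1 satisfies*
$$\mathbb E[|I|]\ge\frac{\alpha}{960\sqrt{1+\varepsilon^{-1}\log(en/\alpha)}}.$$

For example, the ratio is $O(\sqrt{1+1/\varepsilon})$ on all bipartite graphs, whatever their degrees. Appendix A.1 contains the full proof.

*Proof sketch of Theorem 3.2.* The empty set has weight at least $e^{\varepsilon\alpha c_\alpha/4}$. Small sets are few, so those whose best witness scores below $\alpha c_\alpha/2$ together weigh no more than the empty set. With probability at least $1/2$, therefore, $I$ is either large or has a witness with a high score. Such a witness is large and sparse. The cutoff in $h_H$ forces the vertices of $I$ to have low degree in it, so a small $I$ can be extended by a constant fraction of its vertices. Double counting these extensions gives the bound.

**Corollary 3.3 (Sparsity-sensitive bound).** *Run Algorithm 1 with probability $1/2$, and Boppana's rule otherwise. This mechanism is valid and $\varepsilon$-edge-JDP, and its ratio on every graph is $O(R_J(\varepsilon,\bar d))$.*

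*Proof.* Validity and privacy are preserved by mixtures. Write $R=R_J(\varepsilon,\bar d)$. It suffices to show that one of the two branches has ratio $O(R)$.

Suppose first that $\bar d\le1$ or $\varepsilon\bar d^2\le1$. In the latter case $R^2\ge1+\bar d^2/2$, because $\log(1+z)\ge z/2$ on $[0,1]$. In both cases, Boppana's ratio is at most $\bar d+1\le2R$.

Otherwise $\Lambda=\log(1+\varepsilon\bar d^2)\ge\log2$, so $R\ge1/(2\sqrt\varepsilon)$. If $\alpha\le nR/\bar d$, Boppana's rule has expected size at least $n/(2\bar d)\ge\alpha/(2R)$. If $\alpha>nR/\bar d$, then $n/\alpha\le2\sqrt\varepsilon\,\bar d$, and hence $\log(en/\alpha)\le\log(2e)+\Lambda/2\le3\Lambda$. Theorem 3.2 then gives ratio at most $960\sqrt3\,R$. □

## 4 LOWER BOUNDS

Throughout this section, $\varepsilon>0$ and $1\le\Delta\le n-1$ are arbitrary, and the implied constants are absolute. We first show that Corollary 3.3 is optimal. The bound holds even if users do not pool their outputs, privacy is approximate, and defects are allowed.

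**Theorem 4.1 (Joint lower bound).** *Suppose a mechanism is marginally $(\varepsilon,\delta)$-private with $\delta\le\Delta^{-3}$, and has net ratio $r$ on all $n$-vertex graphs of maximum degree at most $\Delta$. Then $r=\Omega(R_J(\varepsilon,\Delta))$.*

*Proof sketch of Theorem 4.1.* Take $L=\Theta(\Delta/b)$ blocks of $b$ vertices, and join distinct blocks completely. Split each block at random into two cliques. This graph has independence number at most two, so a typical block receives $O(1/L)$ selected vertices.

Now replace one block by a random complete bipartite graph, which has an independent set of size at least $b/2$. The adjacency list of each vertex $v$ in that block has the same distribution as before. From the viewpoint of $v$, the replacement changes at most $b^2/2$ edges that belong to other users. Its selection probability therefore grows by a factor of at most about $e^{\varepsilon b^2/2}$. This is at most $L$ for some $b=\Omega(R_J)$. The full proof is in Appendix B.1.

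In that argument a vertex may react freely to its own edges. A billboard restricts this reaction too, because the announcement must be insensitive to those edges.

**Theorem 4.2 (Billboard lower bound).** *Suppose an $\varepsilon$-billboard mechanism has net ratio $r$ on all $n$-vertex graphs of maximum degree at most $\Delta$. Then $r=\Omega(R_B(\varepsilon,\Delta))$ in each of the following cases:*

*(a) the mechanism is valid;*

*(b) $\varepsilon\ge\Delta^{-1/4}$, whether or not the mechanism is valid.*

*Proof sketch of Theorem 4.2.* For (a), remove from a clique of size $\Theta(\Delta)$ the edges inside a set $K$ of size $k-1$. Any other vertex extends $K$ to an independent set of size $k$ after $k-1$ further deletions. Validity implies that an announcement can accept at most one of these possible extensions. An average extension is therefore accepted with probability $O(e^{\varepsilon k}/\Delta)$.

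For (b), plant an independent set in a dense random graph. Privacy forces the posterior distribution of the planted set to be spread out, and to depend only weakly on each entry of an adjacency list. A second-moment argument then shows that a vertex cannot recognize that it is planted. The full proofs are in Appendices B.2 and B.3.

**Corollary 4.3 (Local protocols with defects).** *Let $\varepsilon\ge\Delta^{-1/4}$. Suppose an $\varepsilon$-billboard mechanism, or an $\varepsilon$-edge-LDP billboard protocol, satisfies $\mathbb E[|I|]\ge\alpha(G)/r$ and $\mathbb E[e(I)]\le\kappa\,\mathbb E[|I|]$ on every graph of maximum degree at most $\Delta$. Then $r(1+\kappa)=\Omega(R_B(\varepsilon,\Delta))$.*

*Proof.* Let each selected vertex remain independently with probability $\theta=1/(1+2\kappa)$. The expected net size becomes $\theta\,\mathbb E[|I|]-\theta^2\,\mathbb E[e(I)]\ge\theta\alpha(G)/(2r)$. Apply Theorem 4.2(b) with parameter $2\varepsilon$, and use $R_B(2\varepsilon,\Delta)\ge R_B(\varepsilon,\Delta)/2$. □

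## 5 HEREDITARY PROPERTIES

A graph property $\mathcal P$ is *hereditary* if it is closed under isomorphism and induced subgraphs. It is *nontrivial* if it contains arbitrarily large graphs but not all graphs. Let $\alpha_{\mathcal P}(G)$ be the largest size of a set $I$ with $G[I]\in\mathcal P$. Let $r_{\mathcal P}(\varepsilon,n)$ be the best approximation ratio for $\alpha_{\mathcal P}$ on $n$-vertex graphs, among $\varepsilon$-edge-JDP mechanisms that always output such a set.

**Theorem 5.1 (Maximum induced subgraphs).** *Let $\mathcal P$ be a nontrivial hereditary property, and let $n\ge2$.*

*(a) $r_{\mathcal P}(\varepsilon,n)=O(R_J(\varepsilon,n-1))$, with a constant independent of $\mathcal P$.*

*(b) If $\mathcal P$ excludes some complete graph or some edgeless graph, then $r_{\mathcal P}(\varepsilon,n)=\Theta_{\mathcal P}(R_J(\varepsilon,n-1))$.*

*(c) For fixed $\varepsilon$ and all sufficiently large $n$, $r_{\mathcal P}(\varepsilon,n)=\Omega_{\mathcal P,\varepsilon}\big(\sqrt{\log n}/\log\log n\big)$.*

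*Proof.* By Ramsey's theorem, $\mathcal P$ contains all edgeless graphs or all complete graphs. Complementing the input preserves privacy, so we may assume that it contains all edgeless graphs.

For (a), run Algorithm 1 with the witnesses
$$\mathcal C(G)=\big\{\big(S,\;E(G[S])\,\triangle\,E(P)\big):\ \emptyset\ne S\subseteq V,\ P\in\mathcal P,\ V(P)=S\big\}.$$
A witness now records the edits that turn $G[S]$ into a member of $\mathcal P$. If $I$ is independent in this witness, then $G[I]=P[I]\in\mathcal P$, so the output is feasible. Keeping $S$ and $P$ fixed gives (W1). An optimal $S$ with $P=G[S]$ gives (W2) with $\alpha=\alpha_{\mathcal P}(G)$. Boppana's output is also feasible. The proofs of Proposition 3.1, Theorem 3.2 and Corollary 3.3 therefore apply with this value of $\alpha$. Parts (b) and (c) are proved in Appendix B.4. □

## 6 CONCLUSION AND FUTURE WORK

The way in which secret decisions are delivered affects how large a private independent set can be. For fixed $\varepsilon$, the optimal ratio is $\Theta(\log n)$ when the decisions are decoded from a common announcement, and $\Theta(\sqrt{\log n})$ when they are sent individually. The gain comes from maximizing over the large sparse subgraph that a billboard algorithm would announce. Weakening joint privacy to marginal privacy gives no further asymptotic improvement.

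We leave open whether the $\log\log n$ gap in Theorem 5.1 can be closed for properties such as perfection, and whether the square-root gain survives public vertex weights. It would also be useful to obtain the gain in polynomial time on classes where the nonprivate problem is tractable, such as bipartite or interval graphs.

## A PROOFS FOR THE SAMPLING ALGORITHMS

### A.1 Full proof of Theorem 3.2

Write $w=w_G$, and set
$$c=c_\alpha,\qquad \ell=\log(en/\alpha)\ge1,\qquad \mu=\frac{\alpha}{c},\qquad t=\frac{\mu}{288}.$$
For each $I$ with $w(I)>0$, fix a witness $H_I$ attaining $w(I)$. Call such a set

- *large* if $|I|>t$;
- *extendable* if $|I|\le t$ and $\Phi(H_I)\ge\alpha c/2$;
- *poor* if $|I|\le t$ and $\Phi(H_I)<\alpha c/2$.

By (W2), $\Phi(H_\emptyset)\ge\alpha c$. The empty set is therefore extendable, and $w(\emptyset)\ge e^{\varepsilon\alpha c/4}$.

**Lemma A.1 (Poor sets).** *The output is poor with probability at most $1/2$.*

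*Proof.* Since $c_s$ decreases in $s$, all vertex factors are at most $\lambda=1/(3c_n)$. A poor set thus has weight at most $e^{\varepsilon\alpha c/8}\lambda^{|I|}$. Put
$$z=\frac{n\lambda}{t}=96\cdot\frac n\alpha\cdot\frac{c}{c_n}\ge1.$$
Then
$$\sum_{0\le j\le t}\binom nj\lambda^j\le z^t\sum_{j=0}^n\binom nj(\lambda/z)^j\le z^te^{n\lambda/z}=(ez)^t.$$
We have $c/c_n\le\sqrt\ell$, so $\log(ez)\le\ell+\log96+\frac12\log\ell\le7\ell$. Using $\ell\le\varepsilon c^2$,
$$t\log(ez)\le\frac{7\alpha\ell}{288c}\le\frac{\varepsilon\alpha c}8.$$
The poor sets therefore have total weight at most $e^{\varepsilon\alpha c/4}\le w(\emptyset)$. Since the empty set is not poor, the lemma follows. □

**Lemma A.2 (Size of a good witness).** *If $1\le s\le n$ and $sc_s\ge\alpha c/2$, then $s/c_s\ge\mu/8$.*

*Proof.* If $s\ge\alpha$, then $c_s\le c$ and $s/c_s\ge\mu$. Suppose $s<\alpha$. The function $x\mapsto x+\varepsilon^{-1}x\log(en/x)$ increases on $(0,n]$, so $sc_s^2\le\alpha c^2$. Hence $\alpha^2c^2/4\le s^2c_s^2\le s\alpha c^2$, which gives $s\ge\alpha/4$. It follows that $c_s^2\le(\alpha/s)c^2\le4c^2$, and so $s/c_s\ge\alpha/(8c)$. □

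**Lemma A.3 (Extensions).** *If $I$ is extendable, then $\sum_{x\notin I}w(I+x)\ge\mu\,w(I)/192$.*

*Proof.* Let $H=H_I$ have $s$ vertices. The inequality $sc_s-|E(H)|\ge\alpha c/2$ implies both $|E(H)|\le sc_s$ and, by Lemma A.2, $\mu\le8s/c_s$. In particular, at most $s/2$ vertices of $H$ have degree above $4c_s$.

Since $W(I;H)>0$, each vertex of $I$ has degree below $8c_s$ in $H$. As $c_s\ge1$, the number of vertices that lie in $I$ or have an $H$-neighbour in $I$ is at most
$$9c_s|I|\le9c_st=\frac{c_s\mu}{32}\le\frac s4.$$
At least $s/4$ vertices $x\in V(H)\setminus I$ therefore have $d_H(x)\le4c_s$ and no $H$-neighbour in $I$. Each of them satisfies
$$w(I+x)\ge W(I+x;H)=w(I)\,h_H(x)\ge\frac{w(I)}{6c_s}.$$
Their total is at least $s\,w(I)/(24c_s)\ge\mu\,w(I)/192$. □

*Proof of Theorem 3.2.* Counting pairs consisting of a set and one of its elements gives
$$\sum_I|I|\,w(I)=\sum_I\sum_{x\notin I}w(I+x).$$
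Dividing by $Z_G$ and applying Lemma A.3 yields $192\,\mathbb E[|I|]\ge\mu\Pr[I\text{ is extendable}]$. By the definition of $t$, we also have $288\,\mathbb E[|I|]\ge\mu\Pr[I\text{ is large}]$. Adding these inequalities and using Lemma A.1 gives $480\,\mathbb E[|I|]\ge\mu/2$. □

### A.2 Proof of Proposition 2.4

Write $R=R_B(\varepsilon,\Delta)$ and $\alpha=\alpha(G)$. If $\varepsilon\Delta\le1$, then $R\ge1+\Delta/2$ and Boppana's rule suffices. Assume $\varepsilon\Delta>1$, and let $b=3\varepsilon^{-1}\log(1+\varepsilon\Delta)$, so that $\varepsilon b\ge2$.

The curator publishes a uniform ordering and a set $S$, and the vertices of $S$ apply Boppana's rule to $G[S]$. With probability $1/2$ the curator takes $S=V$. Otherwise it samples $S$ with probability proportional to $\exp(\varepsilon(b|S|-e(S)))$. Adding an edge multiplies each weight, and also their sum $Z$, by a factor in $[e^{-\varepsilon},1]$. This is therefore a valid $\varepsilon$-billboard mechanism.

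If $\alpha\le n/(\varepsilon\Delta)$, the first branch has expected size at least $n/(2\Delta)\ge\varepsilon\alpha/2\ge\alpha/(3R)$.

Otherwise $\log(n/\alpha)\le\varepsilon b$, and we use the second branch. Let $m=\mathbb E[|S|]$ in that branch. By subadditivity and concavity, the entropy of $S$ satisfies
$$\operatorname{Ent}(S)\le m\log(en/m)\le\alpha+m\log(n/\alpha)\le\varepsilon b\,(\alpha/2+m),$$
where the middle step is the tangent-line bound at $m=\alpha$. On the other hand,
$$\varepsilon\big(bm-\mathbb E[e(S)]\big)+\operatorname{Ent}(S)=\log Z\ge\varepsilon b\alpha.$$
Thus $2bm-\mathbb E[e(S)]\ge b\alpha/2$, which gives $m\ge\alpha/4$ and $\mathbb E[e(S)]\le2bm$. By Boppana's bound and Cauchy–Schwarz, with $0/0=0$, the expected output size in this branch is at least
$$\mathbb E\left[\frac{|S|^2}{|S|+2e(S)}\right]\ge\frac{m^2}{m+2\,\mathbb E[e(S)]}\ge\frac{\alpha}{4(1+4b)}\ge\frac\alpha{48R}.\qquad\square$$

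## B PROOFS FOR THE LOWER BOUNDS

Appendices B.1–B.3 share the following setup. Let $N=\lceil(\Delta+1)/2\rceil$. Partition $V$ into *groups* with sizes between $N$ and $2N-1\le\Delta+1$. We draw a graph on each group independently and put no edges between groups. The maximum degree is then at most $\Delta$, and both $\alpha$ and $\operatorname{net}$ are sums over groups. If every group $U$ satisfies $\mathbb E[\alpha(G[U])]\ge a$ and $\mathbb E[\operatorname{net}(I\cap U)]\le a'$, averaging the approximation guarantee gives $r\ge a/a'$.

By (2.1), we always have $r\ge1$, so we may assume that the claimed lower bound exceeds any fixed constant. We also use $\operatorname{net}(X\cup Y)\le\operatorname{net}(X)+|Y|$, and $e^z-1\ge ze^{z/2}$ for $z\ge0$.

### B.1 Proof of Theorem 4.1

Let $y=\sqrt{\varepsilon^{-1}\log(1+\varepsilon\Delta^2)}$, assume $y\ge4$, and put $b=\lfloor y/4\rfloor$. Then $b=\Omega(R_J(\varepsilon,\Delta))$. From $\varepsilon\Delta^2=e^{\varepsilon y^2}-1$ we get $\Delta\ge ye^{\varepsilon y^2/4}\ge4be^{\varepsilon b^2/2}$. Consequently,
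$$L:=\lfloor N/b\rfloor\ge e^{\varepsilon b^2/2}.\tag{B.1}$$

In a group $U$, fix disjoint *blocks* $C_1,\dots,C_L$ of size $b$. Every pair in $U$ that is not contained in a block is an edge. Give each vertex of $U$ an independent uniform sign. In an *ordinary* block, two vertices are adjacent when their signs agree. In a *planted* block, they are adjacent when their signs differ.

Independently of the signs, give the group a state $j$, which is $0$ with probability $1/2$ and otherwise uniform in $\{1,\dots,L\}$. If $j\ge1$, block $C_j$ is planted. All other blocks are ordinary. A planted block contains an independent set of size at least $b/2$, so $\mathbb E[\alpha(G[U])]\ge b/4$.

Fix $U$, and let $\mathbb E_j$ and $\Pr_j$ condition on its state being $j$. Put $x=\mathbb E_0[|I\cap U|]$. In state $0$, the two sign classes are cliques. By (2.1) and Jensen's inequality,
$$\mathbb E_0[\operatorname{net}(I\cap U)]\le\tfrac32x-\tfrac14x^2.$$

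Now fix $j\ge1$ and $v\in C_j$. Couple states $0$ and $j$ by reversing the sign of $v$ and keeping all other randomness of the graph unchanged. The two graphs agree on every pair containing $v$, and they differ only on the pairs inside $C_j\setminus\{v\}$. Applying marginal privacy to these at most $b^2/2$ pairs, one at a time, gives
$$\Pr\nolimits_j[v\in I]\le e^{\varepsilon b^2/2}\big(\Pr\nolimits_0[v\in I]+b^2\delta\big).$$
Sum over $v\in C_j$ and average over $j$. By (B.1) and $b^3e^{\varepsilon b^2/2}\delta\le\Delta^3\delta\le1$,
$$\frac1L\sum_{j=1}^L\mathbb E_j[|I\cap C_j|]\le x+1.\tag{B.2}$$

In state $j\ge1$, the set $U\setminus C_j$ is covered by two cliques, so $\operatorname{net}(I\cap U)\le2+|I\cap C_j|$. Altogether,
$$\mathbb E[\operatorname{net}(I\cap U)]\le\tfrac12\big(\tfrac32x-\tfrac14x^2\big)+\tfrac12(x+3)<5.$$
Hence $r\ge b/20$. □

### B.2 Proof of Theorem 4.2(a)

Let $y=\varepsilon^{-1}\log(1+\varepsilon\Delta)$, assume $y\ge4$, and put $k=\lfloor y/4\rfloor$. Then $k=\Omega(R_B(\varepsilon,\Delta))$. Since $\Delta\ge ye^{\varepsilon y/2}$, we have $ke^{\varepsilon k}\le\Delta/4\le N/2$.

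In each group $U$, choose a uniform $k$-set $S$, and make every pair an edge except those inside $S$. Then $\alpha(G[U])\ge k$.

Fix $U$ and condition on the graphs in the other groups. For $K\subseteq U$, let $G_K$ be the input whose missing pairs in $U$ are exactly those inside $K$. Fix $K$ of size $k-1$. For $v\in U\setminus K$, the adjacency list of $v$ in $G_{K+v}$ is $U\setminus(K+v)$. Define
$$\phi_v(\beta)=f_v\big(U\setminus(K+v),\,\beta\big).$$

Consider the input in which $U\setminus K$ is a clique and the vertices of $K$ are isolated. There, all vertices $v\in U\setminus K$ have these adjacency lists simultaneously. Validity implies that almost surely at most one $\phi_v(B)$ is positive, so $\sum_v\phi_v(B)\le1$. Under pure privacy, the announcement has the same probability-zero events on every input. The inequality therefore also holds almost surely for $B=B(G_K)$.

The graphs $G_K$ and $G_{K+v}$ differ in $k-1$ pairs. Hence
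$$\sum_{v\in U\setminus K}\mathbb E\big[\phi_v(B(G_{K+v}))\big]\le e^{\varepsilon k}\sum_{v\in U\setminus K}\mathbb E\big[\phi_v(B(G_K))\big]\le e^{\varepsilon k}.$$
Generate $S$ as $K+v$, with $K$ uniform and $v$ uniform in $U\setminus K$. Then $v$ is a uniform element of $S$, and
$$\mathbb E[|I\cap S|]=k\Pr[v\in I]\le\frac{ke^{\varepsilon k}}{N-k+1}\le1.$$
The clique $U\setminus S$ contains at most one selected vertex. Thus $\mathbb E[|I\cap U|]\le2$ and $r\ge k/2$. □

### B.3 Proof of Theorem 4.2(b)

Let $k=\lfloor\log\Delta/(48\varepsilon)\rfloor$ and $q=N^{-1/4}$. Since $R_B(\varepsilon,\Delta)\le2+\varepsilon^{-1}\log\Delta$, we may assume $k\ge1$, and it suffices to prove $r=\Omega(k)$. The bounds $\varepsilon\ge\Delta^{-1/4}$ and $\log\Delta\le6\Delta^{1/16}$ give $k\le\Delta^{5/16}/8\le N/2$. Together with $e^{6\varepsilon k}\le\Delta^{1/8}$, this yields
$$k^2e^{1+6\varepsilon k}\le\frac e{64}\Delta^{3/4}\le\frac12N^{3/4}\le q(N-k).\tag{B.3}$$

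In each group $U$, draw $j$ uniformly from $\{0,\dots,k\}$, and then a uniform $j$-set $S\subseteq U$. Independently declare each pair in $U$ *open* with probability $q$. A pair is an edge unless it is open or lies inside $S$. Then $\mathbb E[\alpha(G[U])]\ge k/2$. Fix $U$ and write $m=|U|$.

**Lemma B.1 (A vertex cannot tell that it is planted).** *For every $v\in U$ and $0\le j<k$,*
$$\Pr\big[v\in I\ \big|\ |S|=j+1,\ v\in S\big]^2\le e^{1+6\varepsilon k}\,\Pr\big[v\in I\ \big|\ |S|=j,\ v\notin S\big].$$

*Proof.* Throughout the proof, work under the law conditioned on $|S|=j$ and $v\notin S$. Let $A\subseteq U\setminus\{v\}$ be the set of vertices that form an open pair with $v$. The set $A$ is independent of $S$ and determines $a_v$.

The event $S\subseteq A$ has probability $q^j$ for each value of $S$. Conditioning on it gives the graph exactly the distribution that appears on the left side of the lemma. The probability on the left is therefore $\mathbb E[\Lambda\,f_v(a_v,B)]$, where
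$$\Lambda=q^{-j}\Pr[S\subseteq A\mid A,B].$$
By Cauchy–Schwarz and $f_v^2\le f_v$, it suffices to show that $\mathbb E[\Lambda^2]\le e^{1+6\varepsilon k}$.

*Consequences of privacy.* There are finitely many inputs, and their announcement distributions are mutually absolutely continuous. We may thus choose positive densities, with respect to a common measure $d\beta$, that satisfy the privacy inequalities pointwise. Let $p(S,A)$ be the density of $B$ at $\beta$ given $S$ and $A$, averaged over the remaining randomness of the graph. We suppress $\beta$ from the notation. Keeping that remaining randomness fixed shows the following.

- (i) Adding one element to $A$ changes $p(S,A)$ by a factor in $[e^{-\varepsilon},e^{\varepsilon}]$.
- (ii) Replacing one element of $S$ by another vertex of $U\setminus\{v\}$ alters at most $2k$ pairs. It therefore changes $p(S,A)$ by a factor of at most $e^{2\varepsilon k}$.

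Let $\bar p(A)=\mathbb E_S[p(S,A)]$. Let $\nu$ be the posterior law of $S$ given $(A,\beta)$, so that $\nu(S)$ is proportional to $p(S,A)$.

*The posterior is spread out.* Put $\theta=ke^{2\varepsilon k}/(m-k)$. We claim that $\nu(T\subseteq S)\le\theta^{|T|}$ for every set $T$. Fix $x\in T$. For each $S\supseteq T$, there are at least $m-k$ ways to replace $x$ by a vertex of $U\setminus(S+v)$. Each resulting set contains $T\setminus\{x\}$ and arises at most $k$ times. By (ii),
$$(m-k)\,\nu(T\subseteq S)\le ke^{2\varepsilon k}\,\nu(T\setminus\{x\}\subseteq S),$$
and the claim follows by induction. For any $j$-set $S'$, the claim and (B.3) give
$$\sum_S\nu(S)\,q^{-|S\cap S'|}\le\sum_{T\subseteq S'}q^{-|T|}\,\nu(T\subseteq S)\le(1+\theta/q)^k\le e.\tag{B.4}$$

*The second moment.* Let $S,S'$ be independent uniform $j$-subsets of $U\setminus\{v\}$, and put $g_{S,S'}(A)=p(S,A)\,p(S',A)/\bar p(A)$. Expanding the square,
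$$\mathbb E[\Lambda^2]=q^{-2j}\int\mathbb E_{S,S'}\,\mathbb E_A\big[\mathbf 1\{S\cup S'\subseteq A\}\,g_{S,S'}(A)\big]\,d\beta.$$
Write $T=S\cup S'$, so that $|T|=2j-|S\cap S'|\le2k$. By (i), adding an element to $A$ multiplies $g_{S,S'}(A)$ by at most $e^{3\varepsilon}$. Since the elements of $A$ are chosen independently,
$$\mathbb E_A\big[\mathbf 1\{T\subseteq A\}\,g_{S,S'}(A)\big]=q^{|T|}\,\mathbb E_A\big[g_{S,S'}(A\cup T)\big]\le q^{|T|}e^{6\varepsilon k}\,\mathbb E_A\big[g_{S,S'}(A)\big].$$
Substituting this bound gives
$$\mathbb E[\Lambda^2]\le e^{6\varepsilon k}\int\mathbb E_A\Big[\bar p(A)\sum_{S,S'}\nu(S)\nu(S')\,q^{-|S\cap S'|}\Big]d\beta\le e^{1+6\varepsilon k},$$
by (B.4) and $\int\bar p(A)\,d\beta=1$. □

*Proof of Theorem 4.2(b).* Let $\mathbb E_j$ condition on $|S|=j$, and put $x_j=\mathbb E_j[|I\cap(U\setminus S)|]$ and $y_j=\mathbb E_j[|I\cap S|]$. Averaged over $v\in U$, the two probabilities in Lemma B.1 equal $y_{j+1}/(j+1)$ and $x_j/(m-j)$. Jensen's inequality and (B.3) therefore give, for $0\le j<k$,
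$$y_{j+1}^2\le\frac{k^2e^{1+6\varepsilon k}}{m-k}\,x_j\le x_j.$$

Let $a=\alpha(G[U\setminus S])$. An independent set of size $10$ outside $S$ requires $45$ open pairs, so
$$\mathbb E_j[a]\le9+2N\binom{2N}{10}N^{-45/4}\le10.$$
With $X=|I\cap(U\setminus S)|$, Cauchy–Schwarz gives $\mathbb E_j[X^2/a]\ge x_j^2/10$. By (2.1),
$$\mathbb E_j[\operatorname{net}(I\cap U)]\le y_j+\tfrac32x_j-\tfrac1{20}x_j^2.$$
Average over $j$, using $y_0=0$ and $y_{j+1}\le\sqrt{x_j}\le(1+x_j)/2$. This yields
$$\mathbb E[\operatorname{net}(I\cap U)]\le\max_{x\ge0}\Big(\tfrac12+2x-\tfrac1{20}x^2\Big)<21.$$
Hence $r\ge k/42$. □

### B.4 Proof of Theorem 5.1(b) and (c)

As in Section 5, assume that $\mathcal P$ contains all edgeless graphs, so that $\alpha_{\mathcal P}\ge\alpha$.

*Proof of (b).* Under this assumption, $\mathcal P$ excludes a complete graph $K_{t+1}$. Use the distribution of Appendix B.1 with $\Delta=n-1$. A feasible set has at most $2t$ vertices in any union of two cliques. Thus $x\le2t$, and (B.2) gives $\mathbb E[|I\cap U|]\le4t+1$ for each group. Each group contributes at least $b/4$ to $\mathbb E[\alpha(G)]$. The ratio is therefore at least $b/(16t+4)$, which matches part (a). □

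Part (c) uses a standard fact about random graphs, whose proof we include.

**Lemma B.2.** *There is a constant $C=C(\mathcal P)$ such that $\mathbb E[\alpha_{\mathcal P}(G(m,1/2))]\le C\log m$ for all $m\ge2$.*

*Proof.* Fix a graph $F\notin\mathcal P$, with $f\ge2$ vertices. In a set of $s\ge f$ vertices, a greedy choice gives $\Omega_f(s^2)$ subsets of size $f$, any two of which share at most one vertex. These subsets independently induce $F$, each with probability at least $2^{-f^2}$. Hence $\Pr[\alpha_{\mathcal P}\ge s]\le m^se^{-\Omega_f(s^2)}$, which is at most $1/m$ for some $s=O_f(\log m)$. Since $\alpha_{\mathcal P}\le m$, the lemma follows. □

*Proof of (c).* Let $b=\lfloor\sqrt{\log n/(2\varepsilon)}\rfloor$, $L=\lfloor n/b\rfloor$ and $t=\lfloor\frac12\log_2L\rfloor$. Form $L$ blocks of $b$ vertices, and leave the remaining vertices isolated. By Lemma B.2, there is a $b$-vertex graph $F_0$ with $\alpha_{\mathcal P}(F_0)\le C\log b$.

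To *switch* a graph, give its vertices independent uniform signs and reverse the adjacency of every pair with different signs. An ordinary block is a switched copy of $F_0$, and a planted block is a switched edgeless graph. In either case, each vertex has a uniformly random neighbourhood within its block. Switching does not change the graph induced by either sign class. An ordinary block therefore has $\alpha_{\mathcal P}\le2C\log b$, and a planted block has an independent set of size at least $b/2$.

Define a distribution $\mathcal D_s$ as follows. Choose a uniform set $T$ of $s$ blocks, and make these planted and the others ordinary. Put no edges between two blocks of $T$. Join each other pair of blocks completely with probability $1/2$, independently, and otherwise leave it without edges. Under $\mathcal D_t$ we always have $\alpha_{\mathcal P}(G)\ge tb/2$.

Take one vertex from each ordinary block that a feasible set $I$ meets. These vertices induce a member of $\mathcal P$, which is isomorphic to an induced subgraph of the random graph on the ordinary blocks. By Lemma B.2, under both $\mathcal D_t$ and $\mathcal D_{t-1}$, the expected number of selected vertices in ordinary blocks is at most
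$$Q=2C^2\log L\,\log b.$$

Now draw from $\mathcal D_{t-1}$ and choose a uniform ordinary block $Y$. Condition on $Y$ having no edges to $T$, an event of probability $2^{-(t-1)}\ge L^{-1/2}$. The conditional expectation of $|I\cap Y|$ is at most $\sqrt L\,Q/(L-t)$. Replacing $Y$ by a planted block produces $\mathcal D_t$, with $Y$ uniform among its planted blocks.

For each $v\in Y$, this replacement can be coupled so that $a_v$ is unchanged. It then alters at most $b^2/2$ pairs, none containing $v$. By privacy, it increases $\Pr[v\in I]$ by a factor of at most $e^{\varepsilon b^2/2}\le n^{1/4}$. Under $\mathcal D_t$, counting the isolated vertices, the ordinary blocks and the planted blocks, we conclude that
$$\mathbb E[|I|]\le b+Q+\frac{t\,n^{1/4}\sqrt L}{L-t}\,Q\le3Q$$
for fixed $\varepsilon$ and large $n$. The ratio is therefore at least $tb/(6Q)=\Omega_{\mathcal P}(b/\log b)$, which proves (c). □
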